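# Kruskal's Permutation Lemma with Additive Errors and Surplus Columns

Claude

*Autonomous unpublished manuscript*

***Abstract*—Kruskal's Permutation Lemma identifies two matrices of equal size, up to order and scale of their columns, from an inequality between the Hamming weights of their row combinations. We ask what survives when the inequality holds only up to an additive error $t$ and the second matrix has $e$ more columns than the first. For matrices without zero columns, we show that the unmatched columns span a subspace of dimension at most $4t+3e$ over the reals and at most $5t+4e$ over the complex numbers, whatever the size of the matrices. The real bound is best possible; we do not know whether the complex one is. If the first matrix has k-rank at least $3(t+e)+2$, then at most $4t+3e$ of its columns are unmatched, which is best possible over both fields. The dimension bounds rest on the Sylvester–Gallai theorem, and no size-independent analog holds in positive characteristic. As an application, under a known uniqueness condition strengthened by a margin, we bound the change that corrupted slabs and extra components can cause in one factor of a CANDECOMP/PARAFAC model.**

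***Index Terms*—CANDECOMP, Hamming weight, identifiability, overfactoring, PARAFAC, Permutation Lemma, Sylvester–Gallai theorem.**

## I. Introduction

Identifying a factor model usually means recovering a matrix up to the order and scale of its columns. The data seldom reveal those columns directly, but they may reveal how sparse the combinations of the rows are. The standard example is the CANDECOMP/PARAFAC (CP) model of an $I\times J\times K$ array,

$$x_{i,j,k}=\sum_{f=1}^{F}a_{i,f}\,b_{j,f}\,c_{k,f}. \tag{1}$$

Combining its frontal slices with coefficients $\mathbf x$ gives $\mathbf A\,diag(\mathbf x^T\mathbf C)\mathbf B^T$. Under suitable conditions on $\mathbf A$ and $\mathbf B$, the rank of this matrix, when small, equals the number $\omega(\mathbf x^T\mathbf C)$ of nonzero entries of $\mathbf x^T\mathbf C$. A competing factor $\bar{\mathbf C}$ then satisfies $\omega(\mathbf x^T\mathbf C)\le\omega(\mathbf x^T\bar{\mathbf C})$ whenever the right-hand side is small. Kruskal's Permutation Lemma [1] turns this inequality into equality of the two factors, up to permutation and scaling. The lemma underlies much of the uniqueness theory of CP [1]–[4].

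Jiang and Sidiropoulos [2] gave an elementary proof of the lemma and observed that its set of test vectors $\mathbf x$ cannot in general be reduced. Here we examine its other two requirements: the inequality must be exact, and the matrices must have equally many columns. Both are easily lost. If $t$ horizontal slabs of the array are corrupted, a situation studied in [5], the inequality acquires an additive error $t$. If the model is overfactored, $\bar{\mathbf C}$ has $e>0$ surplus columns. The lemma then says nothing about which columns agree.

Some columns can indeed be lost. Consider

$$\mathbf A_0=\mathbf I_3,\qquad \bar{\mathbf A}_0=\begin{bmatrix}1&1&1&1\\1&1&-1&-1\\1&-1&1&-1\end{bmatrix}. \tag{2}$$

As we check in Section V, $\omega(\mathbf x^T\mathbf A_0)\le\omega(\mathbf x^T\bar{\mathbf A}_0)$ for every $\mathbf x$. Yet no column of $\mathbf A_0$ appears in $\bar{\mathbf A}_0$. Can one surplus column, or one unit of error, do unlimited damage in a large matrix?

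Over the real and complex fields it cannot. We prove that, for matrices without zero columns, all unmatched columns lie in a subspace of dimension at most $4t+3e$ over $\mathbb R$, and at most $5t+4e$ over $\mathbb C$. Copies of (2) show that the real bound is exact. The Permutation Lemma is the case $t=e=0$. That case holds over every infinite field, but the general statement does not: in positive characteristic the dimension can grow like the logarithm of the number of columns.

Earlier extensions of the lemma go in other directions. The robust version of Bhaskara, Charikar, and Vijayaraghavan [6] tolerates numerical perturbations of the entries, but no error in the counts. Lovitz and Petrov [7] bypass the lemma, and obtain results on longer decompositions from conditions on ranks and k-ranks. Over finite fields, the counterpart of the lemma is the MacWilliams extension theorem [8], and Brown Kramer and Sabalka [9] study which multisets of weight changes force a map to be a coordinate projection.

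The closest geometric results concern *elementary flats*, which are $k$-dimensional subspaces spanned by points of a configuration and containing only $k$ of its points. They exist when the configuration spans $2k-1$ dimensions over $\mathbb R$ [10], or $4^{k-1}$ dimensions over $\mathbb C$ [11]. This bounds the unmatched dimension when the weights differ by at most $t$ in *both* directions, for all $\mathbf x$. It does not help with Kruskal's one-sided inequality, because the flat may consist entirely of columns of the wrong matrix. To our knowledge, the one-sided question has not been asked before.

Section II states the problem, and Section III translates it into geometry. Section IV proves the bounds. Section V examines their sharpness and applies them to CP, and Section VI concludes. Two counting arguments are placed in the Appendix.

### A. Notation

$\mathbb F$ is an infinite field. $\omega(\mathbf y)$ is the number of nonzero entries of $\mathbf y$. $r_{\mathbf A}$ is the rank of $\mathbf A$, and its k-rank $k_{\mathbf A}$ is the largest $k$ such that every $k$ columns are linearly independent. Over $\mathbb C$, writing $\mathbf x^H$ for $\mathbf x^T$ changes nothing. A *point* is a one-dimensional subspace and a *line* is a two-dimensional subspace. Dimensions are always those of vector spaces.

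## II. Problem Statement

Let $\mathbf A\in\mathbb F^{I\times F}$ and $\bar{\mathbf A}\in\mathbb F^{I\times\bar F}$ have no zero columns, and let $t\ge0$ be an integer. Put

$$e:=\bar F-F,\qquad \tau:=t+e .$$

We allow $e$ to be negative. The hypothesis to be studied is the following.

*Condition $P_t$:* For every $\mathbf x\in\mathbb F^I$ such that

$$\omega(\mathbf x^T\bar{\mathbf A})\le \bar F-r_{\bar{\mathbf A}}+t+1, \tag{3}$$

we have

$$\omega(\mathbf x^T\mathbf A)\le\omega(\mathbf x^T\bar{\mathbf A})+t. \tag{4}$$

For $t=e=0$ this is Kruskal's hypothesis, and his conclusion is that $\mathbf A$ and $\bar{\mathbf A}$ agree up to permutation and scaling of columns.

To measure the disagreement in general, pair columns of $\mathbf A$ with proportional columns of $\bar{\mathbf A}$, one to one, until no further pair can be formed. Call the remaining columns *unmatched*. Let $n$ be the number of unmatched columns of $\mathbf A$. Let $d$ be the dimension of the span of the unmatched columns of both matrices. Neither number depends on the pairing.

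Without further assumptions, $n$ cannot be bounded in terms of $t$ and $e$. Take $t\ge1$ and two generic $(t+1)\times F$ matrices. A nonzero $\mathbf x$ annihilates at most $t$ columns of $\bar{\mathbf A}$, so (4) always holds, although $n=F$. In this example $d\le t+1$. We therefore ask first whether $d$ is always bounded, and then when $n$ is.

## III. Roadmap

A *signed configuration* $\mu$ in a finite-dimensional space $V$ assigns an integer weight to each point, with finitely many weights nonzero. Points of nonzero weight form its *support*, and are called positive or negative according to their sign. We use the following quantities.

- $\mu(U)$ is the total weight of the points in a subspace $U$.
- $d(\mu)$ is the dimension of the span of the support.
- $\|\mu\|_+$ is the total weight of the positive points.
- $\|S\|:=\sum_{p\in S}|\mu(p)|$ for a set $S$ of points.

Our two matrices define a signed configuration in $V=\mathbb F^I$. The weight of a point is the number of columns of $\bar{\mathbf A}$ on it, minus the number of columns of $\mathbf A$ on it. Matched columns cancel. Hence $d(\mu)=d$, $\mu(V)=e$, $\|\mu\|_+\le\bar F$, and the negative weights sum to $-n$.

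The first step removes the restriction (3). Its proof, given in the Appendix, adapts the counting argument of [1], [2].

*Lemma 1:* Under Condition $P_t$, we have $\mu(U)\le\tau$ for every subspace $U$. In particular, $\tau\ge0$.

The second step builds a subspace of large weight one dimension at a time. For a subspace $U$, define the *contraction* $\mu/U$ on $V/U$ by giving the point $Z/U$ the weight $\mu(Z)-\mu(U)$. Summing over points gives

$$(\mu/U)(W/U)=\mu(W)-\mu(U)\qquad\text{for all }W\supseteq U. \tag{5}$$

By (5) and Lemma 1, we can contract positive points at most $\tau$ times in succession. This greedy elimination is familiar from the problem of satisfying linear equations above average [12].

The difficulty is cancellation. Contracting a point merges the other points on each line through it, and their weights may sum to zero. A single contraction can therefore lower $d(\mu)$ by an arbitrarily large amount. The third and main step shows that a well-chosen positive point causes little damage.

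Call a finite set of points an *SG set* if no line contains exactly two of them. Its *rank* is the dimension of its span. The empty set and a single point are SG sets. We use two published theorems and one elementary fact.

- Over $\mathbb R$, an SG set has rank at most 2 (the Sylvester–Gallai theorem [13]).
- Over $\mathbb C$, an SG set has rank at most 3 (Kelly's theorem [14]).
- Over any field, an SG set of rank $k$ has at least $2^k-1$ points (see the Appendix).

## IV. Main Results

*Theorem 1:* Let $\mathbf A$ and $\bar{\mathbf A}$ have no zero columns and satisfy Condition $P_t$. Then $F\le\bar F+t$, and the following bounds hold.

a) If $\mathbb F=\mathbb R$, then $d\le4t+3e$.

b) If $\mathbb F=\mathbb C$, then $d\le5t+4e$.

c) If $\mathbb F$ is any infinite field and $1\le\tau\le\bar F/2$, then $d\le t+\tau\log_2(2\bar F/\tau)$.

All three bounds come from the next lemma, which says that the part lost in a well-chosen contraction is an SG set.

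*Lemma 2:* Let $\mu$ be a signed configuration with a positive point. Then there exist a positive point $p_0$ and an SG set $G$ over the same field, of some rank $k$, such that

$$d(\mu)=d(\mu/p_0)+k+1, \tag{6}$$

$$\|\mu/p_0\|_+\le\|\mu\|_+-|G|-1. \tag{7}$$

*Proof of Lemma 2:* For a positive point $p$, call a line $\ell$ through $p$ *balanced* if $\mu(\ell)=\mu(p)$. Let $L_p$ be the span of $p$ and all unbalanced lines through $p$. An unbalanced line contains a second support point, so $L_p$ lies in the span of the support. Moreover, $L_p/p$ is the span of the support of $\mu/p$. Let $Y_p$ be the set of support points outside $L_p$. By definition,

$$q\in Y_p\ \Longrightarrow\ \text{the line }p+q\text{ is balanced}. \tag{8}$$

Choose the positive point $p_0$ so that $\|Y_{p_0}\|$ is smallest. Write $L=L_{p_0}$ and $Y=Y_{p_0}$. Let $G$ be the set of images of the points of $Y$ in $V/L$, and let $k$ be its rank. Then $d(\mu)=\dim L+k$, which is (6).

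Call the set of points of $Y$ with a given image a *class*. If $q\in Y$, then all support points of $p_0+q$ other than $p_0$ lie in the class of $q$. By (8), their weights sum to zero. Each class is a disjoint union of such sets, so it has total weight zero. Consequently, *every class contains a positive point*.

The positive points of $\mu/p_0$ come from lines inside $L$. Thus $\|\mu/p_0\|_+$ is at most the total weight of the positive points in $L$ other than $p_0$. At least $|G|$ positive points lie outside $L$, and (7) follows.

It remains to show that $G$ is an SG set. Suppose that some line of $V/L$ contains exactly two points of $G$. Let $\Gamma$ and $\Gamma'$ be their classes, labeled so that $\|\Gamma\|\le\|\Gamma'\|$. Pick a positive point $p\in\Gamma$. We compare $Y_p$ with $Y$.

First, $Y_p$ contains no point of $\Gamma'$. For $q\in\Gamma'$, the line $p+q$ maps injectively onto the two-point line of $V/L$. A third support point on $p+q$ would therefore give a third point of $G$ on that line. Hence $\mu(p+q)=\mu(p)+\mu(q)\ne\mu(p)$, and $q\notin Y_p$ by (8).

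Second, let $S$ be the set of points of $Y_p$ that lie in $L$. For $q\in S$, the line $p+q$ meets $L$ only in $q$. Its support points other than $p$ and $q$ belong to $\Gamma$, and by (8) their weights sum to $-\mu(q)$. Different points $q\in S$ give different lines, which meet only in $p$. Summing over $S$,

$$\|S\|\le\|\Gamma\|-\mu(p).$$

Since $Y_p\subseteq(Y\setminus\Gamma')\cup S$, we obtain

$$\|Y_p\|\le\|Y\|-\|\Gamma'\|+\|\Gamma\|-\mu(p)<\|Y\|.$$

This contradicts the choice of $p_0$. □

*Remark 1:* Geelen and Kroeker [11] also pass to a quotient and lift a two-point line from it, as in the first observation above. The minimal choice of $p_0$ and the comparison of class weights are what allow us to control the sign of the point.

*Proof of Theorem 1:* The inequality $F\le\bar F+t$ is $\tau\ge0$ in Lemma 1.

Start with $U_0=\{\mathbf 0\}$. As long as $\mu/U_{i-1}$ has a positive point, apply Lemma 2 to it. Let $U_i/U_{i-1}$ be the point obtained, and $G_i$ the SG set, of rank $k_i$. By (5), the resulting contraction is $\mu/U_i$, and $\mu(U_i)\ge\mu(U_{i-1})+1$. By Lemma 1, the process stops after $s$ steps, where

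$$s\le\mu(U_s)\le\tau .$$

The configuration $\mu/U_s$ has no positive point, and its total weight is $e-\mu(U_s)\ge-t$. It therefore has at most $t$ support points. Summing (6) and (7) over the steps gives

$$d\le t+\sum_{i=1}^{s}(k_i+1),\qquad \sum_{i=1}^{s}(|G_i|+1)\le\bar F. \tag{9}$$

Over $\mathbb R$ we have $k_i\le2$, so $d\le t+3\tau$. Over $\mathbb C$ we have $k_i\le3$, so $d\le t+4\tau$. This proves a) and b).

For c), the case $s=0$ is immediate. Otherwise (9) gives $\sum_i2^{k_i}\le\bar F$. By concavity of the logarithm,

$$\sum_{i=1}^{s}(k_i+1)\le s\log_2\frac{2\bar F}{s}.$$

The right-hand side increases with $s$ on $(0,\bar F/2]$, so we may replace $s$ by $\tau$. □

*Remark 2:* In homogeneous coordinates, the case $e=0$ becomes a statement about colored points. Take equally many red and blue points in $\mathbb R^D$, all distinct and not all on one affine hyperplane. Then some hyperplane contains at least $(D+1)/4$ more *red* points than blue ones. In $\mathbb C^D$ the same holds with $(D+1)/5$.

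We now turn to $n$. The example in Section II has small k-rank. Once the k-rank exceeds a fixed multiple of $\tau$, the unmatched columns can be counted, and the field no longer matters.

*Theorem 2:* Let $\mathbb F$ be any infinite field. Let $\mathbf A$ and $\bar{\mathbf A}$ have no zero columns and satisfy Condition $P_t$, and suppose that $k_{\mathbf A}\ge\min(F,\,3\tau+2)$. Then

$$n\le4t+3e\qquad\text{and}\qquad d\le4t+3e .$$

*Proof of Theorem 2:* The k-rank assumption implies that

$$\text{a subspace of dimension }w\le3\tau+1\text{ contains at most }w\text{ columns of }\mathbf A. \tag{10}$$

Among the subspaces with $\mu(U)\ge\dim U$, choose one of largest dimension $s$. Then $s\le\tau$ by Lemma 1. Also, $\mu/U$ has no positive point, since otherwise $U$ could be enlarged.

Let $q_1,\dots,q_\rho$ be positive points that are independent modulo $U$, with $\rho\le2\tau+1$. Let $Z$ be their span. Since $\mu(U+q_i)\le\mu(U)$, there is a negative point $b_i$ in $U+q_i$ and outside $U$. The $b_i$ are distinct, because they are independent modulo $U$. None of them lies in $Z$, because $Z\cap(U+q_i)=q_i$.

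By (10), $U+Z$ contains at most $s+\rho$ columns of $\mathbf A$. At least $\rho$ of these are outside $Z$, so at most $s$ are in $Z$. Hence

$$\tau\ge\mu(Z)\ge\rho-s,$$

and $\rho\le2\tau$. Thus there are no $2\tau+1$ positive points independent modulo $U$. Taking a maximal family, we obtain a subspace $W=U+Z$ of dimension at most $3\tau$ that contains every positive point.

The number of unmatched columns of $\mathbf A$ outside $W$ is then $\mu(W)-e\le t$. By (10), at most $3\tau$ lie inside $W$. Both $n$ and $d$ are therefore at most $3\tau+t$. □

## V. Discussion

### A. Sharpness

*The constants.* Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$, and return to (2). The entries of $\mathbf x^T\bar{\mathbf A}_0$ are $x_1\pm x_2\pm x_3$. If $\omega(\mathbf x)=1$, all four are nonzero. If $\omega(\mathbf x)=2$, at least two are nonzero. If $\omega(\mathbf x)=3$, at least three are nonzero, because the vanishing of any two forces a coordinate of $\mathbf x$ to vanish. Thus $\omega(\mathbf x)\le\omega(\mathbf x^T\bar{\mathbf A}_0)$ for all $\mathbf x$.

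Given $t\ge0$, $e\ge-t$, and any $M\ge1$, take

$$\mathbf A=\mathbf I_{3\tau+M+t},\qquad \bar{\mathbf A}=\begin{bmatrix}\mathbf I_\tau\otimes\bar{\mathbf A}_0&\mathbf 0\\ \mathbf 0&\mathbf I_M\\ \mathbf 0&\mathbf 0\end{bmatrix},$$

where the last block has $t$ rows. Then $\bar F-F=\tau-t=e$, and (4) holds for every $\mathbf x$. Exactly $M$ columns are matched, so $n=d=4t+3e$. Since $k_{\mathbf A}=F$, this attains Theorem 1a) and, over both fields, Theorem 2.

Over $\mathbb C$ and without a k-rank assumption, the largest possible $d$ thus lies between $4t+3e$ and $5t+4e$. We have not determined it.

*The test vectors.* The right-hand side of (3) cannot be lowered by one. Let $\bar{\mathbf A}=\mathbf I_F$ with $F\ge3$. Let the $f$th column of $\mathbf A$ be the sum of the $f$th and $(f+1)$th unit vectors, with indices modulo $F$. The reduced test covers only vectors with $\omega(\mathbf x)\le t$. For these,

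$$\omega(\mathbf x^T\mathbf A)\le2\omega(\mathbf x)\le\omega(\mathbf x)+t .$$

Nevertheless, $d=F$.

*The field.* Let $\mathbb F$ have positive characteristic, with prime subfield $\mathbb F_0$ of $N$ elements, and let $k\ge1$. Let $\bar{\mathbf A}_1$ have the columns $(1,\mathbf v)$ for all $\mathbf v\in\mathbb F_0^k$. Let $\mathbf A_1$ have the columns $(0,\mathbf v)$ for all nonzero $\mathbf v\in\mathbb F_0^k$.

The vectors of $\mathbb F_0^{k+1}$ annihilated by a given $\mathbf x$ form an $\mathbb F_0$-subspace. It contains either no column of $\bar{\mathbf A}_1$, or exactly one more column of $\bar{\mathbf A}_1$ than of $\mathbf A_1$. Since $\bar{\mathbf A}_1$ has one surplus column, $\omega(\mathbf x^T\mathbf A_1)\le\omega(\mathbf x^T\bar{\mathbf A}_1)$ for all $\mathbf x$.

Take $\tau\ge1$ diagonal copies of this pair. Append a diagonal block $\mathbf I_t$ to the first matrix and $t$ zero rows to the second. Condition $P_t$ holds, no columns are matched, and

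$$\bar F=\tau N^k,\qquad d=t+\tau(k+1).$$

So $d$ is unbounded for fixed $t$ and $e$. For $N=2$, Theorem 1c) holds with equality.

### B. CP Models With Corrupted Slabs and Extra Components

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$, and let $\mathbf A,\mathbf B,\mathbf C$ now denote the factors in (1). Consider the condition

$$r_{\mathbf A\,diag(\mathbf y)\mathbf B^T}\ge\min(\omega(\mathbf y),m)\qquad\text{for all }\mathbf y\in\mathbb F^F. \tag{11}$$

For $m\le F$, this is Condition $(U_m)$ of Domanov and De Lathauwer [4, Lemmas 2.8 and 2.9]. For $m=2$, it is Condition B of [2]. By Sylvester's rank inequality it holds when $k_{\mathbf A}+k_{\mathbf B}\ge F+m$, but it can also hold when $r_{\mathbf A}+r_{\mathbf B}<F+m$ [4]. If $\mathbf C$ has no zero columns, (11) with $m=F-r_{\mathbf C}+2$ makes $\mathbf C$ unique [4]. A larger $m$ makes it stable.

*Corollary 1:* Let $\underline{\mathbf X}$ have factors $(\mathbf A,\mathbf B,\mathbf C)$ with $F$ columns. Let $\underline{\bar{\mathbf X}}$ have factors $(\bar{\mathbf A},\bar{\mathbf B},\bar{\mathbf C})$ with $F+e$ columns, $e\ge0$. Assume that

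- $\mathbf C$ and $\bar{\mathbf C}$ have no zero columns;
- every linear combination of the frontal slices of $\underline{\mathbf X}-\underline{\bar{\mathbf X}}$ has rank at most $t$;
- (11) holds with $m=F-r_{\mathbf C}+e+3t+2$.

Then the unmatched columns of $\mathbf C$ and $\bar{\mathbf C}$ span at most $4t+3e$ dimensions over $\mathbb R$, and at most $5t+4e$ over $\mathbb C$. If also $k_{\mathbf C}\ge\min(F,\,3t+3e+2)$, then all but at most $4t+3e$ columns of $\mathbf C$ appear in $\bar{\mathbf C}$, up to scaling.

*Proof of Corollary 1:* For every $\mathbf x$, the matrices $\mathbf A\,diag(\mathbf x^T\mathbf C)\mathbf B^T$ and $\bar{\mathbf A}\,diag(\mathbf x^T\bar{\mathbf C})\bar{\mathbf B}^T$ differ by a matrix of rank at most $t$. The first thus has rank at most $\omega(\mathbf x^T\bar{\mathbf C})+t$. By (11),

$$\omega(\mathbf x^T\bar{\mathbf C})+t<m\ \Longrightarrow\ \omega(\mathbf x^T\mathbf C)\le\omega(\mathbf x^T\bar{\mathbf C})+t. \tag{12}$$

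In particular, every vector in the subspace $\{\mathbf x^T\mathbf C:\mathbf x^T\bar{\mathbf C}=\mathbf 0\}$ has weight at most $t$. A subspace of dimension $w$ contains a vector of weight at least $w$, namely the sum of the rows of a reduced echelon basis. This subspace therefore has dimension at most $t$, and $r_{\mathbf C}\le r_{\bar{\mathbf C}}+t$.

Now suppose that $\omega(\mathbf x^T\bar{\mathbf C})\le F+e-r_{\bar{\mathbf C}}+t+1$. Then

$$\omega(\mathbf x^T\bar{\mathbf C})+t\le F+e-r_{\mathbf C}+3t+1<m .$$

By (12), the pair $(\mathbf C,\bar{\mathbf C})$ satisfies Condition $P_t$, and Theorems 1 and 2 apply. □

The slice assumption holds when the arrays differ only in a total of $t$ horizontal and lateral slabs. These slabs may be in unknown positions, and the errors in them may be arbitrarily large. No rank condition is placed on the competing factors. For example, suppose that $\mathbf C$ has full column rank and (11) holds with $m=e+2$. Then every exact decomposition with $e$ extra components retains at least $F-3e$ columns of $\mathbf C$.

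Like the Permutation Lemma itself, Corollary 1 concerns one factor. It does not assert that whole rank-one terms are shared, as the results of [7, Section 7.2] do under their own hypotheses. Nor do we claim that its constants are optimal for CP.

## VI. Conclusions

For real or complex matrices without zero columns, an additive error or a few surplus columns in the Permutation Lemma can disturb only columns lying in a subspace of proportionate dimension. Over the reals the exact bound is $4t+3e$. The same number is the exact bound on lost columns over both fields when the k-rank is at least $3(t+e)+2$. The exact lemma holds over every infinite field, whereas this stability depends on the Sylvester–Gallai property of the field. The best complex constant for arbitrary k-rank remains open.

## Appendix: Two Counting Arguments

*Proof of Lemma 1:* Let $\bar\nu(U)$ be the number of columns of $\bar{\mathbf A}$ in $U$. A vector space over an infinite field is not a finite union of proper subspaces. Hence, for every $U$, some $\mathbf x$ annihilates $U$ and no column of either matrix outside $U$. For this $\mathbf x$,

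$$\omega(\mathbf x^T\bar{\mathbf A})=\bar F-\bar\nu(U),\qquad \omega(\mathbf x^T\mathbf A)-\omega(\mathbf x^T\bar{\mathbf A})=\mu(U)-e .$$

Condition $P_t$ therefore gives

$$\bar\nu(U)\ge r_{\bar{\mathbf A}}-t-1\ \Longrightarrow\ \mu(U)-e\le t. \tag{13}$$

Suppose that some $U$ has $\mu(U)-e\ge t+1$, and choose one with $\bar\nu(U)$ largest. Replacing $U$ by the span of the columns of $\bar{\mathbf A}$ in it preserves $\bar\nu(U)$ and does not decrease $\mu(U)$. We may thus assume that $\dim U\le\bar\nu(U)$. By (13), $\dim U\le r_{\bar{\mathbf A}}-t-2$.

Let $Z_1,\dots,Z_h$ be the distinct subspaces spanned by $U$ and one column of $\bar{\mathbf A}$ outside $U$. Together they span the range of $\bar{\mathbf A}$, so $h\ge t+2$. A column of $\bar{\mathbf A}$ outside $U$ lies in exactly one $Z_i$. A column of $\mathbf A$ outside $U$ lies in at most one. Hence

$$\sum_{i=1}^{h}\bigl(\mu(Z_i)-\mu(U)\bigr)\ge e-\mu(U).$$

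Since $\bar\nu(Z_i)>\bar\nu(U)$, the choice of $U$ gives $\mu(Z_i)-e\le t$ for each $i$. Therefore

$$ht\ \ge\ \sum_{i=1}^{h}\bigl(\mu(Z_i)-e\bigr)\ \ge\ (h-1)\bigl(\mu(U)-e\bigr)\ \ge\ (h-1)(t+1).$$

This forces $h\le t+1$, a contradiction. Finally, $U=\{\mathbf 0\}$ gives $\tau\ge0$. □

*Size of an SG set:* We recall the standard proof that an SG set $G$ of rank $k$ has at least $2^k-1$ points. The case $k=0$ is trivial. For $k\ge1$, let $H$ be the span of $k-1$ independent points of $G$, and let $p\in G$ lie outside $H$. The points of $G$ in $H$ form an SG set of rank $k-1$. For each such point $q$, the line $p+q$ contains a third point of $G$. These third points are distinct and lie outside $H$. By induction, $|G|\ge2(2^{k-1}-1)+1=2^k-1$. □
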